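\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\exn}{{\bf E}}
\newcommand{\pr}{{\bf P}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\Con}{{\bf [M]}}
\newcommand{\todi}{\stackrel{d}{\longrightarrow}}

\newtheorem{theo}{Theorem}
\newtheorem{lemo}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rema}{Remark}

\title{Pairwise independent record indicators and the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of records in Nevzorov's $F^\al$-scheme obeys the central limit
theorem, when its variance diverges, because the record indicators are jointly
independent. We determine how much of this independence is needed when the
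observations are independent and have arbitrary continuous distributions. We
construct such observations whose record indicators are pairwise independent,
with the classical probabilities $1/n$, while the number of records is not
asymptotically normal along any subsequence. Triplewise independence, in
contrast, implies the central limit theorem whenever the variance diverges. For
given non-summable record probabilities $1=p_1>p_2\ge p_3\ge\cdots$, pairwise
independence forces the central limit theorem if and only if
$(p_1+\cdots+p_n)/n^{2/3}\to\infty$. The proofs rest on an exponential bound for
the gaps between records, which needs only that the indicators be non-positively
correlated.
\end{abstract}

\section{Introduction and main results}

Throughout the paper, $\boldsymbol{X}:=\{X_n\}_{n\ge1}$ consists of
\emph{independent} random variables (r.v.'s) with \emph{continuous} distribution
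functions (d.f.'s) $F_n$. Put $M_0:=-\infty$ and, for $n\ge1$,
\[
M_n:=\max_{k\le n}X_k,\qquad I_n:=\ind(X_n>M_{n-1}),\qquad N_n:=\sum_{k=1}^nI_k,
\]
so that $N_n$ counts the records among the first $n$ observations. We also write
\[
p_n:=\pr(I_n=1),\qquad E_n:=\sum_{k=1}^np_k,\qquad V_n:=\sum_{k=1}^np_k(1-p_k).
\]
Our subject is the central limit theorem (CLT)
\begin{equation}\label{clt}
V_n^{-1/2}(N_n-E_n)\todi N(0,1),\qquad n\to\infty.
\end{equation}

For identically distributed observations, \eqref{clt} follows from the
Dwass--R\'enyi theorem, by which the $I_n$ are independent and $p_n=1/n$
(see~\cite{Ne01}). Nevzorov~\cite{Ne85} showed that the indicators remain
independent in the \emph{$F^\al$-scheme}, where $F_n=F^{\al_n}$ for a continuous
d.f.~$F$ and numbers $\al_n>0$. In that case
\begin{equation}\label{ps}
p_n=\al_n/s_n,\qquad s_n:=\al_1+\cdots+\al_n,
\end{equation}
and \eqref{clt} holds as soon as $V_n\to\infty$; see \cite{DeNe98,DKPS13} for
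this and other limit theorems. Any sequence with $p_1=1$ and $0<p_n<1$, $n\ge2$,
has the form~\eqref{ps}: take $s_1=1$ and $s_n=s_{n-1}/(1-p_n)$. In an
$F^\al$-scheme, $I_n$ is also independent of $M_n$~\cite{BaRe87}, and this
property essentially characterizes the scheme~\cite{BoPf95}. When a scheme is used
for comparison with~$\boldsymbol X$, its terms and partial maxima will be denoted
by $\Xc_n$ and~$\Mc_n$.

The work closest to ours is that of He and Borovkov~\cite{HeBo20}. They compare
$F_n$ with $F^{\al_n}$ only above non-decreasing thresholds~$\ell_n$, and allow
dependence below them. Their main conditions, with $s_n\to\infty$, are
\begin{equation}\label{del}
\sum_{n\ge1}\de_n<\infty,\qquad
\de_n:=\int_{(\ell_n,\infty)}|d(F_n-F^{\al_n})|,
\end{equation}
and
\begin{equation}\label{ev}
\pr(\Mc_n>\ell_n\ \mbox{for all large }n)=1.
\end{equation}
They couple the two sequences so that the record indicators eventually coincide,
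which carries the limit theorems over to~$N_n$. In a special case with a constant
threshold, they also prove that
\begin{equation}\label{api}
\sup_{n>m\ge k}\biggl|\frac{\pr(I_m=I_n=1)}{p_mp_n}-1\biggr|\to0,
\qquad k\to\infty,
\end{equation}
and they note that triples could be treated under more complicated conditions.
The ratio in~\eqref{api} also serves as a measure of dependence between records in
models with a trend~\cite{WFK11}.

This raises the question of whether independence of pairs, or of triples, can
take the place of conditions such as \eqref{del} and~\eqref{ev}. For the strong
law it can: pairwise independence and $E_n\to\infty$ give $N_n/E_n\to1$ a.s.\
\cite[Section~2.3]{Du19}. For the CLT, the general theory suggests a negative
answer. There are counterexamples for pairwise independent r.v.'s~\cite{Ja88},
even absolutely regular ones~\cite{Br89}, and for bounded $k$-wise independent
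r.v.'s with any fixed~$k$ \cite{Pr98,BrPr09}; see \cite{BLO21,Ra25} for recent
examples with prescribed marginals. Those constructions do not provide record
indicators of independent observations, however, and for record indicators the
answer turns out to be different.

We show that triplewise independence always suffices, while pairwise
independence suffices if records are frequent enough (Theorem~\ref{th2}). Our
main result, Theorem~\ref{th3}, is an example showing that neither assertion can
be improved. It covers the classical case $p_n=1/n$. In the example, the
supremum in~\eqref{api} and all the $\de_n$ are zero, and yet the CLT fails.

We begin with the fact that sets record indicators apart. For non-positively
correlated events, Chebyshev's inequality bounds the probability that none of
them occurs by the reciprocal of their expected number. For records the bound is
exponential, as it is under joint independence.

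\begin{theo}\label{th1}
Suppose that $E_n\to\infty$ and $\pr(I_m=I_n=1)\le p_mp_n$ for all $m<n$. Then,
for an absolute constant~$C$,
\[
\pr(N_n=N_m)\le C\,2^{-(E_n-E_m)/9},\qquad 1\le m<n.
\]
\end{theo}

If there is a record in $(m,n]$, then $I_{n+1},I_{n+2},\ldots$ can be computed
without $X_1,\ldots,X_m$. Thus Theorem~\ref{th1} derives exponential mixing, on
the time scale $E_n$, from an assumption on pairs alone. It leads to the
following sufficient conditions.

\begin{theo}\label{th2}
Suppose that the record indicators are pairwise independent and $V_n\to\infty$.
Then \eqref{clt} holds in each of the following cases:
\begin{enumerate}
\item[\rm(i)] any three of the record indicators are independent;
\item[\rm(ii)] $\limsup p_n<1$ and $n^{-2/3}E_n\to\infty$;
\item[\rm(iii)] $\limsup p_n<1$, and there exist an $F^\al$-scheme with
$\al_n/s_n=p_n$, $n\ge1$, and a non-decreasing sequence $\{\ell_n\}$ such that
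\eqref{del} holds and $\pr(\Mc_n>\ell_n)\to1$.
\end{enumerate}
\end{theo}

In the example the record probabilities are prescribed, subject to the
monotonicity condition

\medskip
\Con\quad $1=p_1>p_2\ge p_3\ge\cdots$ \ and \ $\sum_{n\ge1}p_n=\infty$.
\medskip

\noindent
We call $N_n$ \emph{asymptotically normal} if it converges in distribution to
$N(0,1)$ after some non-random centering and scaling.

\begin{theo}\label{th3}
Let the numbers $p_n$ satisfy \Con\ and $\liminf n^{-2/3}E_n<\infty$. Define
$\al_n$ by~\eqref{ps} with $s_1=1$, and let $\ep>0$. There exist independent
r.v.'s $X_n$ with continuous d.f.'s $F_n$ such that:
\begin{enumerate}
\item[\rm(i)] the record indicators are pairwise independent, and
$\pr(I_n=1)=p_n$ for all~$n$;
\item[\rm(ii)] for a continuous d.f.\ $F<1$ and a non-decreasing sequence
$\{\ell_n\}$, one has $F_n=F^{\al_n}$ on $[\ell_n,\infty)$ and
$\pr(\Mc_n>\ell_n)\ge1-\ep$ for all~$n$;
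\item[\rm(iii)] $N_n$ is not asymptotically normal. If $E_n=O(n^{2/3})$, it is
not asymptotically normal along any subsequence.
\end{enumerate}
\end{theo}

Theorems \ref{th2}(ii) and~\ref{th3} together give an exact criterion.

\begin{coro}\label{co1}
Let $\{p_n\}$ satisfy \Con. Relation~\eqref{clt} holds for every $\boldsymbol X$
whose record indicators are pairwise independent with probabilities $p_n$ if and
only if $n^{-2/3}E_n\to\infty$. For $p_n=n^{-\gamma}$, $0<\gamma\le1$, this
happens if and only if $\gamma<1/3$.
\end{coro}

\begin{rema}\rm
The example meets every requirement of a threshold $F^\al$-scheme
in~\cite{HeBo20} except~\eqref{ev}. So \eqref{ev} cannot be replaced
by~\eqref{api}, whatever the rate of convergence in the latter. If the indicators
are exactly pairwise independent with probabilities~\eqref{ps} and
$\limsup p_n<1$, then Theorem~\ref{th2}(iii) relaxes \eqref{ev} to
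$\pr(\Mc_n>\ell_n)\to1$. By Theorem~\ref{th3}(ii), no fixed lower bound $1-\ep$
on these probabilities would do.
\end{rema}

\begin{rema}\rm
The exponent $2/3$ arises as follows. The construction proceeds in stages, each
with an expected number of records of order one. With probability of order
$\theta^2$, the maximum lags behind during a stage, and a burst of about
$1/\theta$ records occurs. The positive correlations that this creates are
cancelled exactly by negative ones created at a higher level. When
$\theta\asymp E_n^{-1/2}$, a burst is as large as the standard deviation of
$N_n$, and one occurs by time $n$ with probability bounded away from zero. A
stage has about $1/p_n$ observations, so there is room for such a burst when
$p_n=O(E_n^{-1/2})$. The borderline is $E_n\asymp n^{2/3}$.
\end{rema}

\section{Proofs}

The letter $C$ denotes absolute constants, not always the same. Set
$N_0=E_0:=0$, $H_0:=1$, and let $H_n:=F_1\cdots F_n$ be the d.f.\ of~$M_n$.
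Introduce
\[
\mu_n(dx):=\pr(I_n=1,\,X_n\in dx)=H_{n-1}(x)\,dF_n(x),\qquad
r_n(x):=\frac{\mu_n((-\infty,x])}{H_n(x)},
\]
with $0/0:=0$. Thus $r_n(x)=\pr(I_n=1\,|\,M_n\le x)$. For $m<n$, conditioning on
$X_n$ gives
\begin{equation}\label{pair}
\pr(I_m=I_n=1)=\int\mu_m((-\infty,x])\prod_{m<k<n}F_k(x)\,dF_n(x)
=\int r_m\,d\mu_n.
\end{equation}

When $E_n\to\infty$, we divide the positive integers into \emph{blocks}
$B_j:=(t_{j-1},t_j]$, where $t_0:=0$ and
$t_j:=\min\{n:E_n\ge E_{t_{j-1}}+8\}$. For $j\ge1$, put
\begin{gather*}
Z_j:=\sum_{n\in B_j}I_n,\qquad e_j:=\exn Z_j\in[8,9),\qquad
\nu_j:=\frac1{e_j}\sum_{n\in B_j}\mu_n,\\
g_j(x):=-\ln H_{t_j}(x),\qquad y_j:=\min\{x:H_{t_j}(x)=1/8\}.
\end{gather*}
Each $\nu_j$ is a probability measure, each $g_j$ is a non-increasing function,
and $y_1\le y_2\le\cdots$.

\begin{proof}[Proof of Theorem~\ref{th1}]
The main step is to show that the levels typical of distant blocks are well
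separated.

\begin{lemo}\label{le1}
Under the conditions of Theorem~\ref{th1}, for $1\le i\le j$,
\[
H_{t_j}(y_i)+\nu_j((-\infty,y_i])+g_i(y_j)\le C\,4^{i-j}.
\]
\end{lemo}

\begin{proof}
The case $i=j$ is trivial, so let $i<j$. If $Z$ is a sum of distinct record
indicators and $\exn Z\ge1$, then
$\exn Z^2\le(\exn Z)^2+\exn Z\le2(\exn Z)^2$. Hence, for any event~$A$,
\begin{equation}\label{cs}
\exn(Z;A)\le\sqrt{2\pr(A)}\,\exn Z.
\end{equation}
Since $1-F_n\le-\ln F_n$, we also have, for all $k\ge1$ and~$x$,
\begin{equation}\label{up}
\nu_k((x,\infty))\le\frac18\sum_{n\in B_k}\pr(X_n>x)\le\frac{g_k(x)}8.
\end{equation}

Take $Z:=Z_{i+1}+\cdots+Z_j$. On $\{M_{t_i}>y_i\}$, all the records counted by
$Z$ exceed~$y_i$. The complementary event has probability $1/8$, so \eqref{cs}
yields
\[
g_j(y_i)-g_i(y_i)\ge\sum_{t_i<n\le t_j}\pr(X_n>y_i)
\ge\exn(Z;M_{t_i}>y_i)\ge\tfrac12\exn Z\ge4(j-i).
\]
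Thus $H_{t_j}(y_i)\le\frac18e^{-4(j-i)}$, which is also true for $j=i$. A record
in $B_j$ can have a value in $(-\infty,y_i]$ only if $M_{t_{j-1}}\le y_i$. Using
\eqref{cs} again, we get
\begin{equation}\label{low}
\nu_j((-\infty,y_i])\le\sqrt{2H_{t_{j-1}}(y_i)}\le\tfrac12e^{-2(j-i-1)}.
\end{equation}
As $e^2>4$, this proves the bound for the first two terms.

For the third term, fix $j$, denote the right-hand side of \eqref{low} by
$\kappa_i$, and set
\[
\sigma_i:=\int_{(y_i,\infty)}g_i\,d\nu_j\le\ln8,\qquad 1\le i<j.
\]
Let $2\le i<j$. Sum \eqref{pair} over $m\in B_i$ and $n\in B_j$, and divide by
$e_ie_j$. Since $H_m\le H_{t_{i-1}}$ for $m\in B_i$, the assumption on the
correlations gives
\[
1\ge\int_{(y_i,\infty)}\nu_i((-\infty,x])\,e^{g_{i-1}(x)}\,\nu_j(dx).
\]
On $(y_i,\infty)$ one has $g_i\le\ln8<4$. So, by \eqref{up}, the integrand is at
least
\[
(1-g_i/8)(1+g_{i-1})\ge1-g_i/8+g_{i-1}/2.
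\]
Together with \eqref{low}, this shows that
$\int_{(y_i,\infty)}g_{i-1}\,d\nu_j\le\sigma_i/4+2\kappa_i$. The integral of
$g_{i-1}$ over $(y_{i-1},y_i]$ is at most $\kappa_i\ln8$. Therefore
$\sigma_{i-1}\le\sigma_i/4+5\kappa_i$, that is,
\[
4^{j-i+1}\sigma_{i-1}\le4^{j-i}\sigma_i+40\,(4e^{-2})^{j-i-1}.
\]
Iterating from $\sigma_{j-1}\le\ln8$, we obtain $\sigma_i\le C4^{i-j}$ for all
$1\le i<j$. Finally, \eqref{up} and \eqref{low} imply that
\[
\nu_j((y_i,y_j])\ge1-\tfrac12-\tfrac18\ln8>\tfrac15.
\]
Since $g_i\ge g_i(y_j)$ on $(y_i,y_j]$, it follows that $g_i(y_j)\le5\sigma_i$.
\end{proof}

Let $1\le i<j$ and $k:=\lfloor(i+j)/2\rfloor$. If there is no record in
$(t_i,t_j]$, then $M_{t_i}=M_{t_j}$, and so either $M_{t_i}>y_k$ or
$M_{t_j}\le y_k$. By Lemma~\ref{le1},
\[
\pr(N_{t_j}=N_{t_i})\le g_i(y_k)+H_{t_j}(y_k)\le C2^{i-j}.
\]
Now take any $m<n$; we may assume that $E_n-E_m>18$. Choose the smallest $i$
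with $t_i\ge m$ and the largest $j$ with $t_j\le n$. Then
$9(j-i)\ge E_n-E_m-18>0$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
We use Bernstein's method of long and short intervals~\cite{Be27}. For large
$n$, write $V:=V_n$ and $w:=\ln^2V$. Cut $\{1,\ldots,n\}$, from left to right,
into intervals that are alternately \emph{long} and \emph{short}, starting with a
long one. A long interval ends as soon as the sum of $p_m(1-p_m)$ over it reaches
$w^2$, and a short one as soon as this sum reaches~$w$. The last interval ends at
$n$ and may be incomplete. Let $L_1,\ldots,L_q$ be the long intervals, so that
$q\le V/w^2+1$, and set
\[
S_l:=\sum_{m\in L_l}I_m,\qquad \bar S_l:=S_l-\exn S_l.
\]
The sum of $p_m(1-p_m)$ over all the short intervals is at most $q(w+1)=o(V)$.

\begin{lemo}\label{le2}
Let the record indicators be pairwise independent and $V_n\to\infty$.
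\begin{enumerate}
\item[\rm(a)] If $\sum_l\exn(\bar S_l^2;|\bar S_l|>\eta\sqrt V)=o(V)$ for every
$\eta>0$, then \eqref{clt} holds.
\item[\rm(b)] If $V^{-1/2}(N_n-E_n)$ has a normal or degenerate limit law along
a subsequence, then $V^{-1/2}\max_l|\bar S_l|\to0$ in probability along that
subsequence.
\end{enumerate}
\end{lemo}

\begin{proof}
By Chebyshev's inequality, $V^{-1/2}(N_n-E_n-\sum_l\bar S_l)\to0$ in
probability. Put $S_1^*:=S_1$. For $l\ge2$, delete all the observations up to the
end of $L_{l-1}$, and let $S_l^*$ be the number of records of the remaining
sequence at times in~$L_l$. The $S_l^*$ depend on disjoint sets of observations
and hence are independent. Moreover, $S_l^*=S_l$ whenever $\boldsymbol X$ has a
record in the short interval preceding~$L_l$. By Theorem~\ref{th1},
\[
\sum_l\pr(S_l^*\ne S_l)\le Cq\,2^{-w/9}\to0.
\]
The total variation distance between the law of $(S_1,\ldots,S_q)$ and the
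product of its marginals is at most twice this sum. We may therefore treat the
$S_l$ as independent, keeping their individual laws.

The variances of $V^{-1/2}\bar S_l$ tend to zero uniformly in $l$, and their sum
tends to one. So (a) is Lindeberg's theorem. Part~(b) follows from the
L\'evy--Feller theorem \cite[Theorem~5.15]{Ka02}: if the row sums of an array of
row-wise independent, uniformly negligible r.v.'s converge in law to a normal
(possibly degenerate) limit, then the largest absolute value in a row tends to
zero in probability.
\end{proof}

To prove part~(i) of the theorem, note that a sum $U$ of triplewise independent
indicators satisfies
\begin{equation}\label{third}
\exn U^3\le(\exn U)^3+3(\exn U)^2+\exn U\le(1+\exn U)^3.
\end{equation}
Let $U$ be the sum of $I_m$ over the $m\in L_l$ with $p_m\le1/2$, and $U'$ the
sum of $1-I_m$ over the other $m\in L_l$. Both have means at most $2(w^2+1)$, and
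$\bar S_l=(U-\exn U)-(U'-\exn U')$. Hence
$\sum_l\exn|\bar S_l|^3=O(qw^6)=o(V^{3/2})$, and Lemma~\ref{le2}(a) applies.

For the other two parts, we reduce the Lindeberg condition to single blocks.

\begin{lemo}\label{le3}
Let the record indicators be pairwise independent, $V_n\to\infty$ and
$\limsup p_n<1$. Then \eqref{clt} holds provided that, for every $\eta>0$,
\begin{equation}\label{lind}
\sum_{j\le J}\exn(Z_j^2;Z_j>\eta\sqrt J)=o(J),\qquad J\to\infty.
\end{equation}
\end{lemo}

\begin{proof}
We first show that, for $i<j$ and any event $A$,
\begin{equation}\label{cross}
\exn(Z_iZ_j;A)\le C\bigl(2^{(i-j)/2}+\sqrt{\pr(A)}\bigr).
\end{equation}
Put $k:=\lfloor(i+j)/2\rfloor$, $D:=\{M_{t_i}\le y_k\}$ and
\[
W:=\sum_{m\in B_j}\ind\bigl(X_m>\max\{y_k,X_{t_i+1},\ldots,X_{m-1}\}\bigr).
\]
The r.v.\ $W$ is independent of $(X_1,\ldots,X_{t_i})$, and $W\le Z_j$ on~$D$. As
$\pr(D)\ge1/8$, this gives $\exn W^2\le8\exn Z_j^2\le C$. Every record in $B_j$
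with a value above $y_k$ is counted by~$W$. So Lemma~\ref{le1} and \eqref{cs}
imply that
\[
\exn W\ge e_j(1-C4^{k-j}),\qquad
\exn(Z_i;D)\ge e_i\bigl(1-\sqrt{2g_i(y_k)}\bigr)\ge e_i(1-C2^{i-k}).
\]
The r.v.\ $Y:=Z_iW\ind(D)$ therefore satisfies $0\le Y\le Z_iZ_j$,
$\exn Y^2\le C$ and $\exn Y\ge e_ie_j-C2^{(i-j)/2}$. Since
$\exn Z_iZ_j=e_ie_j$, inequality \eqref{cross} follows from
\[
\exn(Z_iZ_j;A)\le\exn(Z_iZ_j-Y)+\sqrt{\pr(A)\,\exn Y^2}.
\]

Let $J$ be the number of blocks meeting $[1,n]$, and $Q_l$ the set of indices of
the blocks meeting~$L_l$. Because $\limsup p_m<1$, we have $J\asymp V$ and,
uniformly in $l$, $|Q_l|=O(w^2)$ and $\exn S_l=O(w^2)$. The sets $Q_l$ are
disjoint once $w>9$. Put
\[
T_l:=\sum_{j\in Q_l}Z_j\ge S_l,\qquad A_l:=\{T_l>\eta\sqrt V\}.
\]
Then $\pr(A_l)\le\exn T_l^2/(\eta^2V)=O(w^4/V)$. For large $n$, the inequality
$|\bar S_l|>\eta\sqrt V$ implies $0<\bar S_l\le T_l$. By Lemma~\ref{le2}(a), it
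is thus enough to prove that $\sum_l\exn(T_l^2;A_l)=o(V)$.

Fix an integer $d\ge1$ and let $\eta':=\eta/(4d+2)$. With indices running
over~$Q_l$,
\[
T_l^2\le(2d+1)\sum_jZ_j^2+2\sum_{j-i>d}Z_iZ_j.
\]
In the first term on the right, the summands with $Z_j\le\eta'\sqrt V$
contribute at most $\frac12\eta\sqrt V\,T_l$, which is less than $T_l^2/2$
on~$A_l$. Moving them to the left and using \eqref{cross}, we find that
\begin{align*}
\sum_l\exn(T_l^2;A_l)&\le(4d+2)\sum_{j\le J}\exn(Z_j^2;Z_j>\eta'\sqrt V)\\
&\qquad+CJ2^{-d/2}+O(Jw^4V^{-1/2}).
\end{align*}
Divide by $V$, let $n\to\infty$ using \eqref{lind}, and then let $d\to\infty$.
\end{proof}

In case~(ii), $E_{t_J}<9J$ implies that $t_J=o(J^{3/2})$. The $j$th term in
\eqref{lind} is at most $\exn Z_j^2\le90$, and it vanishes unless
$t_j-t_{j-1}>\eta\sqrt J$. The number of such $j\le J$ is at most
$t_J/(\eta\sqrt J)=o(J)$. So \eqref{lind} holds.

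In case~(iii), the probabilities assigned to any set by the laws of
$X_m\vee\ell_m$ and $\Xc_m\vee\ell_m$ differ by at most~$\de_m$. By maximal
coupling, we can take the pairs $(X_m,\Xc_m)$ independent and such that
$\pr(X_m\vee\ell_m\ne\Xc_m\vee\ell_m)\le\de_m$. Let $\Zc_j$ be the number of
records of $\{\Xc_m\}$ in~$B_j$. Fix $k\ge1$. For $t_{j-1}>k$, consider the
following three conditions:
\begin{itemize}
\item $X_m\vee\ell_m=\Xc_m\vee\ell_m$ for all $m>k$;
\item each of the two sequences has a record in $(k,t_{j-1}]$;
\item $\Mc_{t_{j-1}}>\ell_{t_j}$.
\end{itemize}
The first two give $M_m\vee\ell_{t_j}=\Mc_m\vee\ell_{t_j}$ for
$t_{j-1}\le m\le t_j$. With the third, they give $M_m=\Mc_m$ for these $m$, and
hence $Z_j=\Zc_j$.

The first condition fails with probability at most $\sum_{m>k}\de_m$. The second
fails with probability tending to zero as $j\to\infty$, by Theorem~\ref{th1}. The
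third fails with probability
\[
F^{s_{t_{j-1}}}(\ell_{t_j})=\pr(\Mc_{t_j}\le\ell_{t_j})^{s_{t_{j-1}}/s_{t_j}}.
\]
This also tends to zero, because the exponent equals $\prod_{m\in B_j}(1-p_m)$
and is bounded away from zero for large~$j$. As $k$ is arbitrary,
$\pr(Z_j\ne\Zc_j)\to0$.

Pairwise independence gives $\exn Z_j^2=\exn\Zc_j^2$, and \eqref{third} gives
$\exn\Zc_j^3\le10^3$. Consequently,
\[
\exn(Z_j^2;Z_j\ne\Zc_j)=\exn(\Zc_j^2;Z_j\ne\Zc_j)\to0.
\]
The $j$th term in \eqref{lind} exceeds this quantity by at most
$10^3/(\eta\sqrt J)$. So \eqref{lind} holds in this case too, and
Lemma~\ref{le3} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
We set up the stages and the d.f.~$F$, define the $F_n$, and then verify the
three assertions.

\medskip\noindent
\emph{Step 1. Stages and thresholds.}
For some $K<\infty$, there are infinitely many $n$ with $E_n\le Kn^{2/3}$. For
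each of them, \Con\ gives
\begin{equation}\label{small}
p_n\le E_n/n\le K^{3/2}E_n^{-1/2}.
\end{equation}
In particular, $p_n\downarrow0$. Choose $a_1$ with $p_{a_1}\le1/8$ and define,
for $i\ge1$,
\[
b_i:=\min\{n:E_n\ge E_{a_i}+1/8\},\qquad
a_{i+1}:=\min\{n:E_n\ge E_{b_i}+1/8\}.
\]
The $i$th \emph{stage} has a first half $(a_i,b_i]$ and a second half
$(b_i,a_{i+1}]$. The sum of the $p_n$ over either half lies in $[1/8,1/4]$.
Since $s_{n-1}/s_n=1-p_n$, it follows that
\begin{equation}\label{rat}
s_{a_i}/s_{b_i}\in[3/4,8/9],\qquad s_{b_i}/s_{a_{i+1}}\in[3/4,8/9].
\end{equation}
Put
\[
\theta_i:=\max\Bigl\{3p_{a_i},\frac1{2\sqrt i}\Bigr\}\le\frac12,\qquad
\xi_i:=1-(1-\theta_i^2)\frac{s_{a_i}}{s_{b_i}}\in[1/9,1).
\]
Note that $\theta_i\downarrow0$.

Fix $\Lambda\ge10$ with $e^{-\Lambda}\le\ep$. Let $F=0$ on $(-\infty,0]$ and, for
$i\ge1$,
\[
F:=(\xi_ie^{-\Lambda})^{1/s_{a_i}}\ \mbox{ on }[i-0.7,\,i-0.5],\qquad
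F:=e^{-\Lambda/s_{a_i}}\ \mbox{ on }[i-0.3,\,i].
\]
Interpolate linearly elsewhere. By \eqref{rat},
$(F(i-1)/F(i))^{s_{a_i}}\le e^{-\Lambda/4}<1/9\le\xi_i$. Hence $F$ is
non-decreasing. It is a continuous d.f., and $F<1$.

For $n\le a_1$, set $\ell_n:=0$ and $F_n:=F^{\al_n}$. For $n$ in the $i$th stage,
set $\ell_n:=i$ and $F_n:=F^{\al_n}$ on $[i,\infty)$. However the $F_n$ are
defined below the thresholds, we will have $H_n=F^{s_n}$ on $[\ell_n,\infty)$. By
\eqref{rat},
\begin{equation}\label{Hi}
e^{-2\Lambda}\le H_n(i)=F^{s_n}(i)\le e^{-\Lambda},\qquad a_i\le n\le a_{i+1}.
\end{equation}
This gives assertion~(ii).

\medskip\noindent
\emph{Step 2. The laws below the threshold.}
Fix $i$ and write $a,b,\theta$ for $a_i,b_i,\theta_i$. Put $u=u_i:=i-0.6$ and
$v:=i-0.2$, and let
\[
\De_n^-(x):=(x-10^{-n},\,x-10^{-n-1}),\qquad
\De_n^+(x):=(x+10^{-n-1},\,x+10^{-n}).
\]
For $n$ in the $i$th stage, the conditional law of $X_n$ given $X_n\le i$ will be
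a mixture of the uniform laws on the four \emph{slots}
\[
\De_n^-(u),\quad\De_n^+(u),\quad\De_n^-(v),\quad\De_n^-(i)
\]
and on $(-1,0)$. We will specify the weights of the slots. Slots that are not
mentioned get weight zero, and the remaining weight goes to $(-1,0)$. Note that
$\mu_n((-1,0))=0$, because $X_1>0$ a.s.

As $n$ grows, each slot moves towards its base point $x\in\{u,v,i\}$ inside an
interval on which $F$ is constant. This has the following consequence, whatever
the weights.
\begin{enumerate}
\item[$(*)$] If $m<n$, then $F_m$ is constant on the smallest closed interval
containing a slot $\De_n^\pm(x)$ and its base point~$x$. Hence $H_m=H_m(x)$ and
$r_m=r_m(x)$ on that slot.
\end{enumerate}
In particular, the $\mu_n$-measure of a slot with base point $x$ is its weight
multiplied by $H_{n-1}(x)F_n(i)$. Put
\[
\varphi_n:=H_n(u)/H_n(i),\qquad\psi_n:=H_n(v)/H_n(i),\qquad a\le n\le a_{i+1}.
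\]
For $x=u,v,i$, the multiplier is then $H_n(i)\varphi_{n-1}$, $H_n(i)\psi_{n-1}$
and $H_n(i)$, respectively. By the choice of $F$, we have $\varphi_a=\xi_i$ and
$\psi_a=1$.

\emph{The first half} of the stage lowers $\varphi_n$ to $\theta^2$. We arrange
that
\begin{equation}\label{phi}
\varphi_n=1-(1-\theta^2)s_n/s_b,\qquad a\le n\le b,
\end{equation}
which is true for $n=a$. For $a<n\le b$, let $\rho_n\in(0,1)$ be the ratio of the
right-hand sides of \eqref{phi} at $n$ and $n-1$. Give the weight $p_n\rho_n$ to
$\De_n^-(u)$ and the weight $1-\rho_n$ to $\De_n^+(u)$. Then
$F_n(u)/F_n(i)=\rho_n$, so \eqref{phi} holds by induction, while $\psi_n=1$.
Furthermore, as $s_n-s_{n-1}=p_ns_n$,
\begin{align*}
\mu_n(\De_n^-(u))&=H_n(i)\,p_n\varphi_n,\\
\mu_n(\De_n^+(u))&=H_n(i)(\varphi_{n-1}-\varphi_n)=H_n(i)\,p_n(1-\varphi_n).
\end{align*}
Therefore
\begin{equation}\label{half1}
r_n(u)=r_n(v)=r_n(i)=p_n,\qquad a<n\le b.
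\end{equation}

\emph{The second half} produces the bursts. For $b\le n\le a_{i+1}$, we maintain
the bounds
\begin{equation}\label{ind}
1-\tfrac43(E_n-E_b)\le\varphi_n/\theta^2\le1,\qquad
1-(E_n-E_b)\le\psi_n\le1.
\end{equation}
They hold for $n=b$, and they imply $\varphi_n\ge2\theta^2/3$ and
$\psi_n\ge3/4$. Suppose they hold for $n-1$. For a parameter
$z\in[0,p_n/(1+\theta)]$, give the slots $\De_n^-(u)$, $\De_n^-(v)$, $\De_n^-(i)$
the respective weights
\[
\lambda:=\theta z/\varphi_{n-1},\qquad\beta:=z/\psi_{n-1},\qquad
\gamma:=p_n-(1+\theta)z.
\]
These are admissible, since they are non-negative,
$\lambda\le3p_n/(2\theta)\le1/2$ and $\beta+\gamma\le4p_n/3\le1/6$. They give
\[
\varphi_n=\varphi_{n-1}(1-\beta-\gamma),\qquad\psi_n=\psi_{n-1}(1-\gamma),
\]
so \eqref{ind} holds for $n$, whatever the value of~$z$. The $\mu_n$-measures of
the three slots are
\begin{equation}\label{mass}
H_n(i)\,\theta z,\qquad H_n(i)\,z,\qquad H_n(i)\bigl(p_n-(1+\theta)z\bigr).
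\end{equation}
Hence $r_n(i)=p_n$ and
\[
\theta r_n(u)+r_n(v)
=z\Bigl(\frac{\theta^2}{\varphi_n}+\frac{1+\theta}{\psi_n}\Bigr).
\]
The right-hand side is continuous in $z$ and lies between $(2+\theta)z$ and
$3(1+\theta)z$. It vanishes at $z=0$. At $z=p_n/(1+\theta)$ it exceeds
$(1+\theta)p_n$, because $(1+\theta)^2<2+\theta$ for $\theta\le1/2$. So we can
choose $z=z_n$ in such a way that
\begin{equation}\label{half2}
\theta\bigl(r_n(u)-p_n\bigr)+\bigl(r_n(v)-p_n\bigr)=0,\qquad r_n(i)=p_n.
\end{equation}
This choice satisfies $z_n\ge p_n/3$, so the weight of $\De_n^-(u)$ is
\begin{equation}\label{lam}
\lambda\ge p_n/(3\theta).
\end{equation}
All the $F_n$ are now defined, and they are continuous.

\medskip\noindent
\emph{Step 3. Pairwise independence.}
For every $n$, we have $\mu_n((-\infty,\ell_n])=p_nF^{s_n}(\ell_n)$. This follows
from \eqref{half1} and \eqref{half2} when $n>a_1$, and both sides vanish when
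$n\le a_1$. For $x>\ell_n$, therefore,
\[
\mu_n((-\infty,x])=p_nF^{s_n}(\ell_n)+\int_{\ell_n}^xF^{s_n-\al_n}\,dF^{\al_n}
=p_nF^{s_n}(x).
\]
Thus $\pr(I_n=1)=p_n$ and
\begin{equation}\label{above}
r_n(x)=p_n,\qquad x>\ell_n.
\end{equation}

By \eqref{pair}, the covariance of $I_m$ and $I_n$, $m<n$, equals
$\int(r_m-p_m)\,d\mu_n$. If $n\le a_1$, it is zero by \eqref{above}. Let $n$
belong to the $i$th stage. Then $\mu_n$ is carried by the slots and by
$(i,\infty)$, and the integrand vanishes on $(i,\infty)$. If $m\le a_i$, it also
vanishes on the slots, by \eqref{above}, as $\ell_m\le i-1$. If $a_i<m\le b_i$,
it vanishes there by $(*)$ and~\eqref{half1}. Finally, if $m>b_i$, then $(*)$,
\eqref{mass} and \eqref{half2} show that the covariance is
\[
H_n(i)\,z_n\bigl[\theta\bigl(r_m(u)-p_m\bigr)+\bigl(r_m(v)-p_m\bigr)\bigr]=0.
\]
This proves assertion~(i).

\medskip\noindent
\emph{Step 4. Bursts of records.}
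Let $D_i:=\{M_{a_{i+1}}\le u_i\}$. By \eqref{Hi} and \eqref{ind},
\begin{equation}\label{D1}
\tfrac23e^{-2\Lambda}\theta_i^2\le\pr(D_i)\le\theta_i^2.
\end{equation}
For $i<j$ we have $u_j>i$, and so
\begin{equation}\label{D2}
\pr(D_i\cap D_j)=\frac{\pr(D_i)\pr(D_j)}{H_{a_{i+1}}(u_j)}
\le e^{2\Lambda}\pr(D_i)\pr(D_j).
\end{equation}
Given $D_i$, the events $\{X_n\in\De_n^-(u_i)\}$, $b_i<n\le a_{i+1}$, are
independent. By \eqref{lam}, their conditional probabilities are at least
$p_n/(3\theta_i)$, so these add up to at least $1/(24\theta_i)$. By $(*)$, each
of these events a.s.\ produces a record on~$D_i$. Since $\theta_i\to0$,
Chebyshev's inequality shows that, for large $i$, the event
\[
G_i:=D_i\cap\bigl\{N_{a_{i+1}}-N_{b_i}\ge1/(48\theta_i)\bigr\}
\]
satisfies $\pr(G_i)\ge\pr(D_i)/2$.

\medskip\noindent
\emph{Step 5. Failure of asymptotic normality.}
Note that $E_{a_k}\asymp k$. If \eqref{small} holds for some
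$n\in(a_{k-1},a_k]$, then $\theta_k\le K'k^{-1/2}$, with $K'$ independent of~$k$.
Call $k$ \emph{good} if this last inequality holds. There are infinitely many
good~$k$. If $E_n=O(n^{2/3})$, we can choose $K$ so that all $k\ge2$ are good.

Let $n\to\infty$ through the set $\mathcal T$ of those $n$ for which
$a_{2k+1}\le n<a_{2k+3}$ with a good~$k$. Then $V=V_n\asymp k$. As $\theta_i$ is
non-increasing and at least $1/(2\sqrt i)$, we have $\theta_i\asymp k^{-1/2}$
uniformly in $k<i\le2k$.

Consider the long and short intervals of Lemma~\ref{le2}. There are $o(k)$ short
intervals and, by \Con, the sum of the $p_m$ over them is $o(k)$. The second
halves $(b_i,a_{i+1}]$, $k<i\le2k$, are disjoint subintervals of $[1,n]$, and the
sum of the $p_m$ over each is at least $1/8$. So only $o(k)$ of them meet a short
interval, and each of the others lies inside a long one. Let $\Gamma$ be the
number of the latter for which $G_i$ occurs. By Step~4,
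\[
\exn\Gamma\asymp1,\qquad
\exn\Gamma^2\le\exn\Gamma+e^{2\Lambda}\Bigl(\sum_{k<i\le2k}\theta_i^2\Bigr)^2
=O(1).
\]
Hence $\pr(\Gamma\ge1)\ge(\exn\Gamma)^2/\exn\Gamma^2$ is bounded away from zero.
On $\{\Gamma\ge1\}$, some $S_l$ is at least $\sqrt k/(48K')$, whereas
$\max_l\exn S_l=O(w^2)=o(\sqrt k)$. By Lemma~\ref{le2}(b), the r.v.'s
$V_n^{-1/2}(N_n-E_n)$ have no normal or degenerate limit law along any
subsequence of~$\mathcal T$.

These r.v.'s have mean zero and variance one, so they are tight. Suppose that
$N_n$ were asymptotically normal along a subsequence of~$\mathcal T$. Along a
further subsequence, $V_n^{-1/2}(N_n-E_n)$ would have a limit law, necessarily
non-degenerate. By the convergence of types theorem that law would be normal,
which is a contradiction. The set $\mathcal T$ is infinite, and it contains all
large $n$ when $E_n=O(n^{2/3})$. This proves assertion~(iii).
\end{proof}

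\end{document}
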